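# What the Exact Confidence Set Covers When Complier Effects Vary: A Finite-Sample Guarantee for Balanced Cluster Randomized Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

In cluster randomized trials with noncompliance, inverting a permutation test gives a confidence set that is exact if the complier effect is the same in every cluster. We ask what this set covers when the effects differ. Suppose that half of the $J$ clusters are treated and the usual instrumental variables assumptions hold. We prove that in every finite population there is a nonrandom weighted average of the cluster effects that the nominal $1-\alpha$ set covers with probability at least $1-2\alpha$, with error at most $\alpha$ in each tail. No condition is placed on the outcomes, the cluster sizes or the size of the compliance rate. The distance from this average to the complier average causal effect is at most of order $\log(J/\alpha)$ times the largest weighted deviation of a single cluster effect. The doubling of the tail errors cannot be improved. If the limiting treated fraction is not one half, no constant multiple of $\alpha$ bounds the error. For unequal arms we give a modified permutation set with the same coverage guarantee, but without the bound on the distance.

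## 1 Introduction

Policies are often randomized to villages, schools or clinics, while the people in those clusters decide whether to take part. The usual target is then the complier average causal effect (CACE). Such trials often have few clusters of very different sizes, and there is rarely a reason to expect the policy to work equally well in all of them.

Kang and Keele (2018) study this setting, motivated by the evaluation of biometric smartcards in India by Muralidharan et al. (2016). For each of two standard estimators, they ask which average of the cluster-specific complier effects it targets when those effects vary. To first order, the Wald estimator based on cluster means and two-stage least squares each use their own weights, and in general neither uses the weights of the CACE. For trials with few clusters, they recommend a permutation confidence set. The validity of that set, however, is derived under the hypothesis that all cluster effects are equal.

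It is natural to put the same question to the confidence set: when the effects vary, which average does it cover? There might be no answer. The location of the set could depend so strongly on which clusters happen to be treated that no fixed number is covered reliably.

In this paper, we show that this cannot happen when the arms have equal numbers of clusters. Under the usual instrumental variables assumptions, the unmodified 95% set covers a fixed weighted average of the cluster effects with probability at least 90%. This holds for every even $J$ and all potential outcomes. When no cluster has much influence on the CACE, the average is close to the CACE. With clusters of size one and full compliance, the result applies to the classical permutation interval for a difference in means. We then show that the doubling of the error is unavoidable and that equal allocation is needed. We end with a modified set for unequal allocation. All proofs are in the Appendix.

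## 2 Review of Cluster Randomized Trials and Noncompliance

### 2.1 Notation

We use the framework of Kang and Keele (2018). Cluster $j=1,\dots,J$ has $n_j$ units and assignment $Z_j\in\{0,1\}$. Under assignment $z$, unit $i$ has treatment receipt $D_{ji}^{(z)}\in\{0,1\}$. Its outcome under assignment $z$ and receipt $d$ is $Y_{ji}^{(z,d)}$. These quantities make up the population and are fixed. Only $\mathbf Z=(Z_1,\dots,Z_J)$ is random.

For a candidate effect $t\in\mathbb R$, define the adjusted cluster totals

$$
A_j^{(z)}(t)=\sum_{i=1}^{n_j}\Big(Y_{ji}^{(z,D_{ji}^{(z)})}-tD_{ji}^{(z)}\Big),\qquad A_j(t)=A_j^{(Z_j)}(t).
$$

The total $A_j(t)$ is observed.

### 2.2 Assumptions

The assumptions are those of Angrist et al. (1996), with randomization by cluster.

**Assumption 1 (Cluster randomization).** $\mathbf Z$ is uniform on $\mathcal Z=\{\mathbf z\in\{0,1\}^J:\sum_j z_j=m\}$, where $0<m<J$.

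**Assumption 2 (Relevance).** At least one unit is a complier, meaning that $D_{ji}^{(1)}=1$ and $D_{ji}^{(0)}=0$.

**Assumption 3 (Monotonicity).** $D_{ji}^{(1)}\ge D_{ji}^{(0)}$ for every unit.

**Assumption 4 (Exclusion).** $Y_{ji}^{(1,d)}=Y_{ji}^{(0,d)}=Y_{ji}^{(d)}$ for every unit and $d\in\{0,1\}$.

We call the trial *balanced* if $m=J/2$.

### 2.3 Complier Average Causal Effect

Let $n_{{\rm CO},j}$ be the number of compliers in cluster $j$, and let $\tau_j$ be the mean of $Y_{ji}^{(1)}-Y_{ji}^{(0)}$ among them. With $n_{\rm CO}=\sum_j n_{{\rm CO},j}$, the CACE is

$$
\tau=\sum_j w_j\tau_j,\qquad w_j=n_{{\rm CO},j}/n_{\rm CO}.
$$

Clusters without compliers have $w_j=0$. They are ignored in defining $\tau_{\min}=\min_j\tau_j$ and $\tau_{\max}=\max_j\tau_j$. A number is a weighted average of the cluster effects, with nonnegative weights, exactly when it lies in $[\tau_{\min},\tau_{\max}]$.

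## 3 Review of the Exact Confidence Set

### 3.1 The Method

For $\mathbf z\in\mathcal Z$, let

$$
T(t;\mathbf z)=\frac1m\sum_j z_jA_j(t)-\frac1{J-m}\sum_j(1-z_j)A_j(t).
$$

Let $\mathbf Z^*$ be an independent copy of $\mathbf Z$, and let ${\rm P}^*$ denote probability given $\mathbf Z$. The one-sided permutation p-values are

$$
p_+(t)={\rm P}^*\{T(t;\mathbf Z^*)\ge T(t;\mathbf Z)\},\qquad p_-(t)={\rm P}^*\{T(t;\mathbf Z^*)\le T(t;\mathbf Z)\}.
$$

For $\alpha\in(0,1/2)$, the exact confidence set is

$$
\mathcal C_\alpha=\{t:\ p_+(t)>\alpha/2,\ p_-(t)>\alpha/2\}.
$$

It need not be an interval. We write

$$
r_\pm(t)={\rm P}\{p_\pm(t)\le\alpha/2\}
$$

for the two tail errors at $t$. Because $p_++p_-\ge1$, the two rejections are disjoint, and ${\rm P}(t\notin\mathcal C_\alpha)=r_+(t)+r_-(t)$.

In a balanced trial, studentizing $T$ does not change the set. Let $S^2$ be Neyman's variance estimate. The total sum of squares of the $A_j(t)$ equals $m(m-1)S^2+mT^2/2$ and is unchanged by permutation. Hence $T/S$, where defined, is an increasing function of $T$.

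### 3.2 Known Properties

If every $\tau_j$ equals $\tau$, then $r_\pm(\tau)\le\alpha/2$. This is Proposition 5 of Kang and Keele (2018). See Imbens and Rosenbaum (2005) and Small et al. (2008) for earlier forms of the method. There are three kinds of results for varying effects.

*Large-sample results.* Under moment conditions, a permutation test of a difference in means is asymptotically valid for the average effect when the arms are equal, but not in general otherwise (Romano, 1990; Gail et al., 1996). Aronow et al. (2024) prove that the studentized set is asymptotically valid for the CACE, uniformly in instrument strength, under conditions that exclude heavy tails. Chen et al. (2026) give asymptotic lower bounds on the coverage of Wald intervals when a few units dominate.

*Finite-sample results for restricted outcomes.* Sudijono et al. (2026) show that, with binary outcomes and balanced assignment, Fisher's test is valid for a zero average effect. Sandoval et al. (2026) and Freidling (2026) build other intervals from concentration inequalities, using known bounds on the outcomes.

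*Finite-sample results for extreme effects.* The bounded-null argument of Caughey et al. (2023) gives $r_+(\tau_{\max})\le\alpha/2$ and $r_-(\tau_{\min})\le\alpha/2$. This controls the chance that the set falls entirely above or entirely below the range of the effects. It does not say that any particular number is covered.

Coverage of $\tau$ itself can fail in a balanced trial of any size. Take clusters of one complier each, with all potential outcomes equal to zero except $Y^{(1)}_{11}=1$. With probability one half, cluster 1 is a control and every observed outcome is zero. Then $\mathcal C_\alpha=\{0\}$, provided $\binom Jm\ge2/\alpha$, whereas $\tau=1/J$.

## 4 Properties of the Exact Set in Balanced Trials

### 4.1 The Set Covers a Fixed Average

Proposition 1 is our main result.

**Proposition 1.** *Suppose that Assumptions 1–4 hold and $m=J/2$. Fix $\alpha\in(0,1/2)$ and let $c=1+5\log(10J^2/\alpha)$. There is a number $\theta\in[\tau_{\min},\tau_{\max}]$, depending only on the population and on $\alpha$, such that*

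$$
r_+(\theta)\le\alpha,\qquad r_-(\theta)\le\alpha,\qquad {\rm P}(\theta\in\mathcal C_\alpha)\ge1-2\alpha, \tag{1}
$$

*and*

$$
|\theta-\tau|\ \le\ c\,\max_j w_j|\tau_j-\theta|. \tag{2}
$$

Statement (1) holds even if a few clusters contain most of the units, if the outcomes have extreme outliers, or if there are only a few compliers. To guarantee coverage $1-\alpha$, an investigator reports $\mathcal C_{\alpha/2}$. In the normal approximation at 95%, this replaces 1.96 by 2.24.

Statement (2) locates the target. Its right side is at most $c(\tau_{\max}-\tau_{\min})\max_jw_j$. Suppose that $\alpha$ is fixed, the effects are bounded, and no cluster holds more than a share $O(1/J)$ of the compliers. Then $\theta-\tau=O(\log J/J)$, whatever the levels of the outcomes. This is small compared with the usual width $J^{-1/2}$ of the set. By contrast, the target of the Wald estimator based on cluster means can stay a fixed distance from $\tau$ (Kang and Keele, 2018, Proposition 2). The constant in (2) is large, about 78 for $J=156$ and $\alpha=0.05$. The bound therefore describes a rate, and it is not a practical correction for small trials.

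The reason for (1) is as follows. In a balanced trial, $p_+(t)$ is the chance that a random half of the trial shows a nonpositive adjusted contrast. Likewise, $p_-(t)$ is the chance that it shows a nonnegative one. Now imagine randomizing the same clusters twice. The clusters that receive the same assignment both times form a random half of *both* trials, and they produce the same data in both. If one trial strongly rejects $t$ as too small and the other strongly rejects it as too large, their common half must be atypical for at least one of them. Counting such pairs of trials gives

$$
r_+(t)\,r_-(t)\le\frac\alpha2\{r_+(t)+r_-(t)\}\qquad\text{for every }t. \tag{3}
$$

So the two tail errors never both exceed $\alpha$, and a continuity argument finds a value at which neither does. Statement (2) needs a separate coupling argument.

The link between permutation intervals and subsample estimates goes back to Hartigan (1969). Counting arguments that lose a factor of two appear in the analysis of the jackknife+ (Barber et al., 2021). A factor of two also arises for balanced permutation tests under exchangeability (Barber and Ramdas, 2026). Inequality (3) differs from these in assuming no null hypothesis and in comparing the two tails with each other.

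The result extends to stratified, pair-matched and covariate-constrained designs that treat the two arms symmetrically.

**Corollary 1.** *Let $m=J/2$. In Assumption 1 and in the p-values, replace $\mathcal Z$ by a nonempty subset that is closed under $\mathbf z\mapsto\mathbf 1-\mathbf z$ and contains a fraction $f$ of the balanced assignments. Then Proposition 1 holds with $c=1+5\log\{10J^2/(f\alpha)\}$.*

Statement (1) does not involve $f$. Statement (2) is uninformative when $f$ is exponentially small, as it is for matched pairs.

### 4.2 Sharpness

The nominal error in each tail is $\alpha/2$, and Proposition 1 doubles it. This loss is real.

**Proposition 2.** *Fix an integer $K\ge2$ and $\alpha\in(2^{-K},1/2)$. There is a sequence of balanced trials satisfying Assumptions 1–4, with one-sided noncompliance and outcomes in $[-1,1]$, for which the following hold as $J\to\infty$.*

*(a) $\liminf_J\ \inf_{t\in\mathbb R}\ \max\{r_+(t),r_-(t)\}\ge2^{-K}$.*

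*(b) If $\theta_J-\tau=o(J^{-1/2})$, then $\limsup_J{\rm P}(\theta_J\in\mathcal C_\alpha)\le1-2\cdot2^{-K}$. This applies to every sequence $\theta_J\in[\tau_{\min},\tau_{\max}]$ that satisfies (2).*

Letting $\alpha$ decrease to $2^{-K}$ shows that the tail bounds in (1) cannot be multiplied by any constant below one. It also shows that, for targets satisfying (2), the 2 in $1-2\alpha$ cannot be lowered. In the example, $K$ large clusters make the permutation distribution discrete. Varying effects in the remaining clusters then break its ties evenly, so the exact p-value behaves like the mid-p-value of Lancaster (1961).

The constant in (2) must also grow as $\alpha$ decreases.

**Proposition 3.** *Let $m=J/2$, let $K$ be an integer with $1\le K\le J/4$, and suppose that $2/\binom Jm\le\alpha<3^{-K}/2$. There is a population satisfying Assumptions 2–4 in which only one number $\theta$ has ${\rm P}(\theta\in\mathcal C_\alpha)\ge1-2\alpha$. This number satisfies $|\theta-\tau|=K\max_jw_j|\tau_j-\theta|>0$.*

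Thus $c$ must be at least of order $\log(1/\alpha)$. This matches Proposition 1 up to a constant when, for instance, $\alpha=1/J$. For fixed $\alpha$, the bounds differ by a factor $\log J$.

## 5 Unequal Allocation

### 5.1 Failure of the Exact Set

The smartcard trial treated 112 of 157 clusters, so Proposition 1 does not apply to it. The known large-sample failure of the permutation test with unequal arms (Romano, 1990; Gail et al., 1996) cannot be repaired by changing the target. Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha/2}=\Phi^{-1}(1-\alpha/2)$.

**Proposition 4.** *Suppose that $J\to\infty$ through even values and $m/J\to p\in(0,1)$. Let $\rho=1/\{p(1-p)\}-3$. There are populations with full compliance and uniformly bounded outcomes for which*

$$
\sup_{t\in\mathbb R}{\rm P}(t\in\mathcal C_\alpha)\ \to\ 2\Phi\big(z_{1-\alpha/2}/\sqrt\rho\big)-1 .
$$

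If $p\ne1/2$, then $\rho>1$, and the ratio of the limiting error to $\alpha$ is unbounded as $\alpha\to0$. At $p=112/157$ we have $\rho\approx1.89$. In the limit, the nominal 95% set then covers no number with probability above 0.85.

### 5.2 A Modified Set

The proof of (3) suggests a remedy: compare the trial only with subsamples small enough to be shared by two randomizations.

Let $m_0=\min(m,J-m)$ and $m_1=J-m_0$. Draw $R$ from the hypergeometric distribution

$$
{\rm P}(R=r)=\binom{m_0}{r}\binom{m_1}{m_0-r}\Big/\binom J{m_0},\qquad r=0,\dots,m_0. \tag{4}
$$

This is the distribution of the number of clusters that two independent assignments both place in the smaller arm. Given $R$, draw a set $S_1$ of $R$ treated clusters and a set $S_0$ of $R$ control clusters, uniformly and independently. Define

$$
\widetilde p_+(t)={\rm P}^*\Big\{\sum_{j\in S_1}A_j(t)\le\sum_{j\in S_0}A_j(t)\Big\},
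$$

where the probability is over these draws given $\mathbf Z$. Define $\widetilde p_-(t)$ by reversing the inequality. Let $\widetilde{\mathcal C}_\alpha$ and $\widetilde r_\pm$ be defined from these p-values as in Section 3.1.

**Proposition 5.** *Suppose that Assumptions 1–4 hold, with any $0<m<J$, and fix $\alpha\in(0,1/2)$. There is a nonrandom $\theta\in[\tau_{\min},\tau_{\max}]$ with $\widetilde r_\pm(\theta)\le\alpha$, and hence ${\rm P}(\theta\in\widetilde{\mathcal C}_\alpha)\ge1-2\alpha$. If $m=J/2$, then $\widetilde{\mathcal C}_\alpha=\mathcal C_\alpha$.*

With unequal arms, this guarantee has costs. We have no analogue of (2), and even with equal effects we prove only level $1-2\alpha$. The set can also be wide. At the smartcard allocation $R$ is about 13, and a normal approximation with equal variances in the two arms suggests about twice the width of $\mathcal C_\alpha$. If ${\rm P}(R=0)>\alpha/2$, the set is the whole line.

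## 6 Discussion

The exact confidence set is derived from a hypothesis of equal effects, but in a balanced trial it does not need that hypothesis to be interpretable. It always covers a fixed average of the cluster effects, with at most twice its nominal error. Varying effects move the target away from the CACE by no more than a logarithmic multiple of one cluster's contribution. This is a finite-sample reason to randomize equal numbers of clusters to the two arms.

The target $\theta$ need not be unique, and we give no formula for it. Our results concern exact p-values, not their Monte Carlo approximations. We do not know whether the term $\log J$ in (2) is necessary. Nor do we know the best two-sided coverage that can be guaranteed if the target may be far from $\tau$ and the two tail errors may be unequal.

## Appendix: Proofs

### A.1 Preliminaries

We drop the argument $t$ when it is fixed, and write $p_\pm(\mathbf z)$ for the p-values when $\mathbf Z=\mathbf z$. Put

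$$
\delta_j=A_j^{(1)}-A_j^{(0)},\qquad U(\mathbf z)=\tfrac12\sum_jz_j\big(A_j^{(1)}+A_j^{(0)}\big).
$$

By Assumptions 3 and 4,

$$
\delta_j(t)=n_{{\rm CO},j}(\tau_j-t),\qquad \sum_j\delta_j(t)=n_{\rm CO}(\tau-t), \tag{5}
$$

with $\delta_j=0$ in clusters without compliers. Define

$$
G(\mathbf z,\mathbf z')=\sum_j(z_j-z_j')A_j^{(z_j)}=U(\mathbf z)-U(\mathbf z')+\tfrac12\sum_{j:\,z_j\ne z_j'}\delta_j. \tag{6}
$$

Since $T(t;\mathbf Z)-T(t;\mathbf z')=J\,G(\mathbf Z,\mathbf z')/\{m(J-m)\}$, we have

$$
p_+(\mathbf z)={\rm P}\{G(\mathbf z,\mathbf Z^*)\le0\},\qquad p_-(\mathbf z)={\rm P}\{G(\mathbf z,\mathbf Z^*)\ge0\}.
$$

Let $\mathcal R_\pm=\{\mathbf z\in\mathcal Z:p_\pm(\mathbf z)\le\alpha/2\}$, so that $r_\pm={\rm P}(\mathbf Z\in\mathcal R_\pm)$. Negating all the adjusted totals exchanges the two tails and negates the $\delta_j$. Each statement about $r_+$ below therefore has a mirror image for $r_-$.

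### A.2 Four Lemmas

**Lemma 1.** *If $m=J/2$, then (3) holds and $\min\{r_+(t),r_-(t)\}\le\alpha$ for every $t$.*

*Proof.* Let

$$
Q(\mathbf z,\mathbf z')=G(\mathbf z,\mathbf 1-\mathbf z')=\sum_{j:\,z_j=z_j'=1}A_j^{(1)}-\sum_{j:\,z_j=z_j'=0}A_j^{(0)} .
$$

This function is symmetric in its arguments. By balance, $\mathbf 1-\mathbf Z^*$ has the law of $\mathbf Z^*$. Hence, for $Q=Q(\mathbf Z,\mathbf Z^*)$,

$$
{\rm P}(Q\le0\mid\mathbf Z)=p_+(\mathbf Z),\qquad {\rm P}(Q\ge0\mid\mathbf Z^*)=p_-(\mathbf Z^*).
$$

By independence,

$$
\begin{aligned}
r_+r_-&={\rm P}(\mathbf Z\in\mathcal R_+,\ \mathbf Z^*\in\mathcal R_-)\\
&\le{\rm P}(\mathbf Z\in\mathcal R_+,\ Q\le0)+{\rm P}(\mathbf Z^*\in\mathcal R_-,\ Q\ge0)\le\frac\alpha2(r_++r_-).
\end{aligned}
$$

The right side is at most $\alpha\max(r_+,r_-)$, which gives the second claim. ∎

The next lemma is the bounded-null argument of Caughey et al. (2023).

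**Lemma 2.** *If $\delta_j\le0$ for all $j$, then $r_+\le\alpha/2$.*

*Proof.* By (6), $p_+(\mathbf z)\ge{\rm P}\{U(\mathbf Z^*)\ge U(\mathbf z)\}$. The right side, evaluated at $\mathbf z=\mathbf Z$, is a valid p-value because $U$ is a fixed function. ∎

The third lemma says that the coordinatewise product of independent draws from two large sets of sign vectors can be made uniform by changing few coordinates. The proof builds the coupling one coordinate at a time, as in Marton (1986).

**Lemma 3.** *Let $X$ and $X'$ be independent and uniform on nonempty subsets of $\{-1,1\}^J$ of sizes $a2^J$ and $b2^J$. On an enlarged probability space there is a vector $W$, uniform on $\{-1,1\}^J$, such that $N=\#\{j:W_j\ne X_jX_j'\}$ satisfies*

$$
{\rm E}\,(3/2)^N\le(ab)^{-1/2}.
$$

*Proof.* Let $V_1,\dots,V_J$ be independent uniform variables on $[0,1]$, independent of $(X,X')$. Let $\mathcal G_j$ be generated by $(X_l,X_l',V_l)_{l\le j}$. Put

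$$
x_j={\rm E}(X_j\mid\mathcal G_{j-1}),\qquad y_j={\rm E}(X_j'\mid\mathcal G_{j-1}),\qquad u_j=x_jy_j.
$$

Given $\mathcal G_{j-1}$, the signs $X_j$ and $X_j'$ are independent, so their product has mean $u_j$.

Set $I_j=1$ if $u_jX_jX_j'>0$ and $V_j\le|u_j|/(1+|u_j|)$, and set $I_j=0$ otherwise. Let $W_j=(-1)^{I_j}X_jX_j'$. If $u_j\neq0$, then $W_j$ equals the sign of $u_j$ with conditional probability

$$
\frac{1+|u_j|}{2}\cdot\frac1{1+|u_j|}=\frac12.
$$

If $u_j=0$, then $W_j=X_jX_j'$ is already a fair sign. So $W$ is uniform, and $N=\sum_jI_j$.

By the chain rule, $\prod_j(1+x_jX_j)=1/a$ and $\prod_j(1+y_jX_j')=1/b$ almost surely. Define

$$
L_j=(3/2)^{I_j}\{(1+x_jX_j)(1+y_jX_j')\}^{-1/2}.
$$

Then $\prod_jL_j=(3/2)^N\sqrt{ab}$, so it suffices to show that ${\rm E}(L_j\mid\mathcal G_{j-1})\le1$.

After changing signs, we may write $x_j=\sin2\phi$ and $y_j=\sin2\psi$ with $\phi,\psi\in[0,\pi/4]$. Then $\sqrt{1\pm x_j}=\cos\phi\pm\sin\phi$, and similarly for $y_j$. Summing over the values of $(X_j,X_j')$ gives

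$$
\begin{aligned}
{\rm E}(L_j\mid\mathcal G_{j-1})&=\frac14\sum_{s,s'=\pm1}\sqrt{(1+sx_j)(1+s'y_j)}+\frac{u_j}{8(1+u_j)}\sum_{s=\pm1}\sqrt{(1+sx_j)(1+sy_j)}\\
&=\cos\phi\cos\psi+\frac{u_j}{4(1+u_j)}\cos(\phi-\psi).
\end{aligned}
$$

The last term is at most $u_j/4\le\sin\phi\sin\psi$. The total is therefore at most $\cos(\phi-\psi)\le1$. ∎

**Lemma 4.** *Let $m=J/2$ and $M=\max_j|\delta_j|$, and let $c$ be as in Proposition 1. If $\sum_j\delta_j\le-cM$, then $r_+\le\alpha$.*

*Proof.* We first show that, for a uniform sign vector $W$,

$$
{\rm P}\Big(\sum_j\delta_jW_j\ge-M\Big)\ge\frac12+\frac1{2J}. \tag{7}
$$

Let $B_l$ be the sum $\sum_j\delta_jW_j$ with the first $l$ signs reversed. Then $B_J=-B_0$ and $|B_l-B_{l-1}|\le2M$, so $|B_l|\le M$ for some $l\in\{0,\dots,J-1\}$. All the $B_l$ have the same law, so ${\rm P}(|B_0|\le M)\ge1/J$. Symmetry of $B_0$ gives (7).

Now suppose that $r_+>\alpha$. List the elements of $\mathcal R_+$ as $\mathbf z_1,\dots,\mathbf z_L$ in nondecreasing order of $U$. Let $s=\lceil L/(2J+1)\rceil$ and

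$$
\mathcal A=\{\mathbf z_1,\dots,\mathbf z_s\},\qquad\mathcal B=\{\mathbf z_s,\dots,\mathbf z_L\}.
$$

Then $|\mathcal A|\ge L/(2J+1)$ and $|\mathcal B|\ge2JL/(2J+1)$. Also, $U(\mathbf z)\le U(\mathbf z')$ for all $\mathbf z\in\mathcal A$ and $\mathbf z'\in\mathcal B$.

Draw $\mathbf z$ and $\mathbf z'$ independently and uniformly from $\mathcal A$ and $\mathcal B$. Apply Lemma 3 to $X=2\mathbf z-\mathbf 1$ and $X'=2\mathbf z'-\mathbf 1$. Since $L=r_+|\mathcal Z|$ and $|\mathcal Z|=\binom J{J/2}\ge2^J/\sqrt{2J}$,

$$
\sqrt{ab}\ \ge\ \frac{\sqrt{2J}}{2J+1}\cdot\frac L{2^J}\ \ge\ \frac{r_+}{2J+1}\ >\ \frac\alpha{2J+1}. \tag{8}
$$

Let $k=\log(10J^2/\alpha)/\log(3/2)$, so that $2k+1\le c$. By Markov's inequality and $J\ge2$,

$$
{\rm P}(N>k)\le\frac{2J+1}{10J^2}\le\frac1{4J}.
$$

By (7), with probability at least $1/2+1/(4J)$ we have both $N\le k$ and $\sum_j\delta_jW_j\ge-M$. On this event,

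$$
2\sum_{j:\,z_j\ne z_j'}\delta_j=\sum_j\delta_j-\sum_j\delta_jX_jX_j'\le-cM+M+2kM\le0,
$$

and so $G(\mathbf z,\mathbf z')\le0$ by (6).

Every element of $\mathcal A$ has $p_+\le\alpha/2$. Averaging over $\mathcal A$, and counting only permutations that lie in $\mathcal B$, gives

$$
\frac\alpha2\ \ge\ \frac{|\mathcal B|}{|\mathcal Z|}\,{\rm P}\{G(\mathbf z,\mathbf z')\le0\}\ \ge\ \frac{2J\,r_+}{2J+1}\cdot\frac{2J+1}{4J}=\frac{r_+}2 .
$$

This contradicts $r_+>\alpha$. ∎

### A.3 Proofs of Proposition 1 and Corollary 1

Let $F_\pm=\{t:r_\pm(t)\le\alpha\}$. For fixed $\mathbf z$, the p-value $p_\pm(t)$ is a finite positive combination of indicators of closed sets of $t$. So $\{t:p_\pm(t)\le\alpha/2\}$ is open, $r_\pm$ is lower semicontinuous, and $F_\pm$ is closed. By Lemma 1, $F_+\cup F_-=\mathbb R$.

Let $g(t)=|t-\tau|-c\max_jw_j|\tau_j-t|$. This function is continuous, and $g(\tau)\le0$. Let $[t_-,t_+]$ be the connected component containing $\tau$ of the closed set

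$$
\{t\in[\tau_{\min},\tau_{\max}]:g(t)\le0\}.
$$

Either $t_+=\tau_{\max}$ or $g(t_+)=0$.

- In the first case, (5) gives $\delta_j(t_+)\le0$ for all $j$, and Lemma 2 applies.
- In the second case, (5) and $t_+\ge\tau$ give $\sum_j\delta_j(t_+)=-c\max_j|\delta_j(t_+)|$, and Lemma 4 applies.

So $t_+\in F_+$. By the mirror argument, $t_-\in F_-$.

The interval $[t_-,t_+]$ is connected, is covered by the closed sets $F_+$ and $F_-$, and meets both. It therefore contains a point $\theta\in F_+\cap F_-$. This point satisfies (1), and $g(\theta)\le0$ is (2).

For Corollary 1, note that the argument uses only three facts about the design: $\mathbf Z$ is uniform on a set of balanced assignments, this set is closed under $\mathbf z\mapsto\mathbf 1-\mathbf z$, and its size obeys the lower bound used in (8). For the restricted design, the last two bounds in (8) are multiplied by $f$. Taking $k=\log\{10J^2/(f\alpha)\}/\log(3/2)$ leaves the rest unchanged. ∎

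### A.4 Proofs of Propositions 2–4

We use the following case of the central limit theorem of Hájek (1960). Consider simple random samples from a sequence of growing populations of uniformly bounded numbers. Suppose that the population variances are bounded away from zero and the sampling fractions are bounded away from zero and one. Then the standardized sample sums converge in distribution to $N(0,1)$. Where the population is itself random, we apply the theorem conditionally along almost surely convergent subsequences.

**Proof of Proposition 2.** Let each of clusters $1,\dots,K$ consist of $2J$ never-takers with outcome 1. Let each cluster $j>K$ consist of one complier with $Y^{(1)}=d_j$ and $Y^{(0)}=-d_j$, where $d_j=(-1)^j$. Then $\tau=O(1/J)$ and

$$
G(\mathbf z,\mathbf z')=2J\sum_{j\le K}(z_j-z_j')+V-t\,\#\{j>K:z_j=1,\ z_j'=0\},\qquad V=\sum_{j>K:\,z_j\ne z_j'}d_j .
$$

Let $\varepsilon_J\in[0,1]$ be any sequence that is $o(J^{-1/2})$. Let $E$ be the event that $\mathbf Z$ treats all of the first $K$ clusters, and let $E^*$ be the same event for $\mathbf Z^*$. Both have probability tending to $2^{-K}$.

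Suppose that $E$ occurs and $t\le\varepsilon_J$. Since $|V|<J$, the inequality $G(\mathbf Z,\mathbf Z^*)\le0$ requires both $E^*$ and $V\le J\varepsilon_J$. Hence, on $E$,

$$
\sup_{t\le\varepsilon_J}p_+(t)\le{\rm P}(E^*)\,{\rm P}^*(V\le J\varepsilon_J\mid E^*). \tag{9}
$$

With $e_j=d_j(1-2Z_j)\in\{-1,1\}$, we have

$$
V=\tfrac12\sum_{j>K}d_j+\sum_{j>K}e_j\big(Z_j^*-\tfrac12\big).
$$

Given $E^*$, the indicators $(Z_j^*)_{j>K}$ describe a simple random sample with sampling fraction $1/2+O(1/J)$. So $V$ has conditional mean $O(1)$. Given $E$, the mean of the $e_j$ tends to zero in probability. By Hájek's theorem, $2V/\sqrt J$ is conditionally asymptotically standard normal. The right side of (9) therefore tends in probability to $2^{-K}/2$, which is less than $\alpha/2$. It follows that

$$
\liminf_J\inf_{t\le\varepsilon_J}r_+(t)\ge2^{-K}.
$$

The same argument, on the event that the first $K$ clusters are all controls, gives $\liminf_J\inf_{t\ge-\varepsilon_J}r_-(t)\ge2^{-K}$.

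Taking $\varepsilon_J=0$ proves (a). Taking $\varepsilon_J=\min(1,|\theta_J|)$ proves the bound in (b). Finally, $|\tau_j|=2$ and $w_j=1/(J-K)$ for $j>K$. So any $\theta_J\in[\tau_{\min},\tau_{\max}]$ that satisfies (2) has $|\theta_J-\tau|\le4c/(J-K)=o(J^{-1/2})$. ∎

**Proof of Proposition 3.** Let every cluster consist of one complier with $Y^{(0)}=0$. Let $Y^{(1)}=1$ in the first $K$ clusters and $Y^{(1)}=0$ in the others. None of the first $K$ clusters is treated with probability

$$
\prod_{l=0}^{K-1}\frac{m-l}{J-l}\ \ge\ 3^{-K}\ >\ 2\alpha .
$$

On this event, $G(\mathbf Z,\mathbf z')=-t\,\#\{j:Z_j=1,\ z_j'=0\}$. For every $t\ne0$, one of the two p-values then equals $1/\binom Jm\le\alpha/2$. So no nonzero number is covered with probability at least $1-2\alpha$. By Proposition 1 some number is, and it must be $\theta=0$. The claim follows from $\tau=K/J$ and $\max_jw_j|\tau_j|=1/J$. ∎

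**Proof of Proposition 4.** Write $q=1-p$, so that $\rho=q^2/p+p^2/q$. Let cluster $j$ consist of one complier with $Y^{(1)}=(q/p)d_j$ and $Y^{(0)}=(p/q)d_j$, where $d_j=(-1)^j$. Put $\widehat\tau=T(0;\mathbf Z)$ and $\sigma_J=\{\rho/(Jpq)\}^{1/2}$. Since $\sum_jd_j=0$,

$$
\widehat\tau=\frac{\rho+o(1)}{Jpq}\sum_jZ_jd_j .
$$

By Hájek's theorem, $\widehat\tau/\sigma_J\to N(0,\rho)$ in distribution.

Fix $u\in\mathbb R$ and take $t=\widehat\tau-u\sigma_J$. Then $T(t;\mathbf Z)=u\sigma_J$. The adjusted totals are uniformly bounded, and their empirical variance tends in probability to $p(q/p)^2+q(p/q)^2=\rho$. Hájek's theorem now gives $p_+(t)\to1-\Phi(u)$ and $p_-(t)\to\Phi(u)$ in probability.

Under full compliance, $G$ is nonincreasing in $t$, so both p-values are monotone in $t$. Thus $\mathcal C_\alpha$ is an interval with endpoints $\widehat\tau\pm\{z_{1-\alpha/2}+o_p(1)\}\sigma_J$. Uniformly in $t$, its probability of covering $t$ is

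$$
{\rm P}\big(|\sqrt\rho\,\xi-t/\sigma_J|\le z_{1-\alpha/2}\big)+o(1),
$$

where $\xi$ is standard normal. The leading term is largest at $t=0$. ∎

### A.5 Proof of Proposition 5

Write $A^{(z)}(S)=\sum_{j\in S}A_j^{(z)}$. Call a random pair $(S_1,S_0)$ a *test draw* for an assignment if, given that assignment, it has the law described in Section 5.2. Let $\mathbf Z$ and $\mathbf Z^*$ be independent assignments, and let $R$ be the number of clusters that both place in the smaller arm. Given either assignment, $R$ has the law (4).

*The two tails.* The two assignments share $R$ clusters in the smaller arm and $m_1-m_0+R\ge R$ clusters in the larger arm. Choose $S_1$ and $S_0$ uniformly and independently, each of size $R$, from the shared treated clusters and the shared control clusters.

Given $\mathbf Z$, the law of this pair is invariant under relabelling the clusters within each arm. So it is a test draw for $\mathbf Z$, and for the same reason it is a test draw for $\mathbf Z^*$. The proof of Lemma 1, with $Q=A^{(1)}(S_1)-A^{(0)}(S_0)$, gives $\min(\widetilde r_+,\widetilde r_-)\le\alpha$ for every $t$.

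*The endpoints.* Let $H=m_0-R$. Exactly $H$ clusters are treated only under $\mathbf Z$, and exactly $H$ are treated only under $\mathbf Z^*$. The ratio

$$
\frac{{\rm P}(H=r)}{{\rm P}(R=r)}=\binom{m_1}{r}\Big/\binom{m_1}{m_0-r}
$$

is nondecreasing in $r$, because its successive quotients are

$$
\frac{(m_1-r)(m_1-m_0+r+1)}{(m_0-r)(r+1)}\ge1,\qquad 0\le r<m_0.
$$

So $H$ is stochastically at least as large as $R$. Using only $H$ and independent randomness, we can therefore construct $R'\le H$ with the law (4). Since $H$ is independent of each assignment separately, so is $R'$.

Choose $S$ and $S'$ uniformly and independently, each of size $R'$, from the clusters treated only under $\mathbf Z$ and only under $\mathbf Z^*$, respectively. By the same invariance, $(S,S')$ is a test draw for $\mathbf Z$, and $(S',S)$ is a test draw for $\mathbf Z^*$.

At $t=\tau_{\max}$, equation (5) gives

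$$
\{A^{(1)}(S)-A^{(0)}(S')\}+\{A^{(1)}(S')-A^{(0)}(S)\}=\sum_{j\in S\cup S'}\delta_j\le0 .
$$

So at least one of the two contrasts is nonpositive. Splitting the event that both assignments have $\widetilde p_+\le\alpha/2$ according to which contrast this is, we obtain

$$
\widetilde r_+^{\,2}\le2\cdot\frac\alpha2\,\widetilde r_+ .
$$

Thus $\widetilde r_+(\tau_{\max})\le\alpha$, and by the mirror argument $\widetilde r_-(\tau_{\min})\le\alpha$.

*Conclusion.* As in Section A.3, the sets $\{t:\widetilde r_\pm(t)\le\alpha\}$ are closed. They cover $[\tau_{\min},\tau_{\max}]$ and both meet it, so they have a common point there.

If $m=J/2$, then $H$ has the law (4). The clusters treated only under $\mathbf Z$ and those treated only under $\mathbf Z^*$ then form a test draw for $\mathbf Z$, whose contrast is $G(\mathbf Z,\mathbf Z^*)$. Hence $\widetilde p_\pm=p_\pm$. ∎
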